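# Tight Bounds for the Cost Curve of the Restricted Inverse Optimal Value Problem on Series-Parallel Networks under Weighted Bottleneck Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Guan solved the restricted inverse optimal value problem on shortest path, and the related interdiction problem, on trees under weighted bottleneck Hamming distance. Their algorithms sort the costs and handle one target value in $O(n\log n)$ time. By standard methods, one target takes linear time, and the *cost curve*, which answers all targets, takes $O(m\log m)$ time on two-terminal series-parallel networks with $m$ edges. We prove that the latter bound is optimal for algorithms that handle real weights by additions, subtractions and comparisons, even if the costs are already sorted. For deterministic algorithms of this kind, the same holds for finding the optimal costs of $m$ sorted targets. On trees with $n$ edges, the curve needs $\Theta(n\log n)$ additions without subtraction, and $\Omega(n\log\log n)$ operations with it. If all four arithmetic operations are free and the costs are sorted, the curve of a series-parallel network needs $\Theta(m\log\log m)$ comparisons deterministically. No complexity hypothesis is used.

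## 1. Introduction

In the inverse shortest path problem of Burton and Toint [1], edge weights are adjusted so that a prescribed path $P_0$ becomes shortest. The restricted inverse optimal value problem also prescribes the length $D$ of that path. Dropping $P_0$ and asking only that every path have length at least $D$ gives the minimum cost shortest path interdiction problem.

Let $G=(V,E)$ be a two-terminal series-parallel network with terminals $s,t$ and $m$ edges, given with its binary decomposition tree. The subnetworks at the nodes of this tree are called *components*. A rooted tree becomes such a network when its leaves are identified. Each edge has weights $0\le l(e)\le w(e)\le u(e)$ and a cost $c(e)>0$. Write $x(P):=\sum_{e\in P}x(e)$, and let $H(a,b)$ be $1$ if $a\ne b$ and $0$ otherwise. Under weighted bottleneck Hamming distance, the two models are

$$
\begin{aligned}
\textbf{(RIOVSP}_{BH}\textbf{)}\qquad \min_x\ \ &C(x):=\max_{e\in E}c(e)H(x(e),w(e))\\
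\text{s.t. }\ &x(P)\ge D\ \text{ for all $s$-$t$ paths }P,\\
&x(P_0)=D,\quad l\le x\le u,\\[2mm]
\textbf{(MCSPI}_{BH}\textbf{)}\qquad \min_x\ \ &C(x)\\
\text{s.t. }\ &x(P)\ge D\ \text{ for all $s$-$t$ paths }P,\\
&w\le x\le u.
\end{aligned}
$$

Zhang, Li and Guan [2] gave $O(n\log n)$ algorithms for both problems on trees and proposed series-parallel graphs as a next case. Zhang et al. [3] recently obtained the same running time for the restricted problem on trees under the weighted $l_\infty$ norm. We know of no earlier superlinear lower bound for the problems of [2], for one target or for many, apart from the bound that sorting gives.

Let $C_1<\dots<C_{n^*}$ be the distinct costs, let $C_0:=0$, and put $E_k:=\{e: c(e)\le C_k\}$. The vectors $l^k$ and $u^k$ equal $l$ and $u$ on $E_k$, respectively, and equal $w$ elsewhere. Let $\operatorname{dist}(x)$ be the shortest $s$-$t$ distance under $x$, and define

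$$D_k:=\operatorname{dist}(u^k),\qquad I_k:=\{D:\ \text{(RIOVSP}_{BH})\text{ has a feasible solution of cost at most }C_k\}.$$

The optimal values of the two problems are $\min\{C_k:D\in I_k\}$ and $\min\{C_k: D\le D_k\}$. Each $I_k$ is an interval or is empty. We study two tasks.

* **Cost curve.** Output all $D_k$, or for the restricted problem the endpoints of all nonempty $I_k$.
* **Sorted targets.** Given $m$ values of $D$ in sorted order, output for each the index of its optimal cost, or report that it is infeasible.

In the bandwidth application of [2], $D$ is a traded price, and the curve tells the provider what it costs to match each price the market may set. With unsorted costs, the curve is at least as hard as sorting. The question is whether sorting is the only obstacle.

**The model.** An algorithm starts with the real inputs and a fixed countable set of constants. It may add, subtract or compare two numbers that it holds. All other work is free, and the algorithm may be designed for the given network and the given order of the costs. The algorithms of [2] fit this model. Operations on the bits of integer weights are not covered.

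**Theorem 1.** *The following worst-case bounds hold for both problems, with the order of the costs known in advance.*

1. *On series-parallel networks, the cost curve needs $\Theta(m\log m)$ additions and subtractions. A deterministic algorithm for sorted targets needs $\Theta(m\log m)$ additions, subtractions and comparisons.*
2. *On trees with $n$ edges, the cost curve needs $\Theta(n\log n)$ additions if subtraction is forbidden. If it is allowed, both quantities in part 1 are $\Omega(n\log\log n)$. These lower bounds hold on caterpillars.*
3. *If $+,-,\times,\div$ are allowed and free, a deterministic algorithm for the cost curve on series-parallel networks needs $\Theta(m\log\log m)$ comparisons.*

The main new results are the lower bounds in part 1 and both bounds in part 3. Lower bounds for shortest paths under changing weights are known on richer graph classes, subject to conjectures [4, 5]. In our model the closest earlier result is Chazelle's $\Omega(n\log\log n)$ bound for off-line range sums [6]. Part 2 comes from embedding range sums in the cost curve. The underlying bounds there are due to Chazelle and to Hampapuram and Fredman [7], and we reprove them in the form needed.

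Part 1 uses Morgenstern's determinant method [8]. The difficulty is to find a series-parallel network whose successive shortest paths have an incidence matrix with a minor of size $m^{\Omega(m)}$, although each weight changes only once.

Section 2 gives the algorithm. Section 3 proves parts 1 and 2, Section 4 proves part 3, and Section 5 lists the remaining questions.

## 2. Solve the problems for all values of $D$

This section uses standard tools. We first extend the feasibility test of [2, Theorem 1]. Let $x^k$ equal $l^k$ on $P_0$ and $u^k$ elsewhere.

**Lemma 2.** *If $\operatorname{dist}(x^k)=l^k(P_0)$, then $I_k=[\,l^k(P_0),D_k\,]$. Otherwise $I_k=\emptyset$.*

*Proof.* **Necessity.** A feasible $x$ of cost at most $C_k$ satisfies $l^k\le x\le u^k$. Hence $l^k(P_0)\le D\le D_k$, and every path $P$ satisfies $x^k(P)-x^k(P_0)\ge x(P)-x(P_0)\ge0$.

**Sufficiency.** Use induction on the decomposition. A single edge is immediate. In a series composition, both parts of $P_0$ are shortest under $x^k$. Their intervals are nonempty and add up to the stated interval. In a parallel composition, realize $D$ in the child containing $P_0$ and use $u^k$ in the other child. ∎

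The decomposition tree is a formula for $\operatorname{dist}$ with operations $+$ and $\min$. We allow each node, including each leaf, to apply a further map $\xi\mapsto\min\{\xi+\alpha,\beta\}$ to its value, where $\beta=\infty$ is permitted.

**Lemma 3.** *If all but $q$ leaves of such a formula are given values, an equivalent formula of size $O(q+1)$ can be found in time linear in the old size, without subtraction.*

*Proof.* Evaluate all subformulas with no free leaf. A node with one constant child becomes a map of the allowed form, and we merge it into its other child. This is possible because
$$\min\{\min\{\xi+\alpha,\beta\}+\alpha',\beta'\}=\min\{\xi+(\alpha+\alpha'),\ \min\{\beta+\alpha',\beta'\}\}.\qquad∎$$

Sort the edges as $f_1,\dots,f_m$ by nondecreasing cost. Let $Z_k$ be the distance when $f_1,\dots,f_k$ have weight $u$ and the others have weight $w$. Every $D_k$ is among these values. The following recursion is the off-line scheme that Eppstein [9] used for spanning trees.

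**Algorithm 1.** $\mathrm{Curve}(\Phi,i,j)$, first called with the whole formula, $i=0$ and $j=m$.

*Input:* a formula $\Phi$ with free leaves $f_{i+1},\dots,f_j$. Earlier edges are fixed at $u$ and later edges at $w$.
*Output:* $Z_i,\dots,Z_j$.

1. If $i=j$, return the value of $\Phi$. Otherwise put $k:=\lfloor(i+j)/2\rfloor$.
2. Fix $f_{k+1},\dots,f_j$ at $w$ in a copy of $\Phi$, apply Lemma 3, and recurse on $(i,k)$.
3. Fix $f_{i+1},\dots,f_{k+1}$ at $u$ in another copy, apply Lemma 3, and recurse on $(k+1,j)$.

**Theorem 4.** *For both problems on series-parallel networks, the cost curve and the sorted targets task take $O(m\log m)$ time without subtraction. The optimal value for one target, and the least $k$ with $I_k\neq\emptyset$, take $O(m)$ time.*

*Proof.* A call takes $O(j-i+1)$ time apart from its recursive calls, so the total is $O(m\log m)$. The algorithm never uses $w\le u$. It therefore also computes all $\operatorname{dist}(x^k)$ and all $l^k(P_0)$, and Lemma 2 gives the intervals. Each target is then located by binary search.

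For the last statement, the condition sought is monotone in the prefix of adjustable edges. Test it at the middle prefix on the current formulas and make only the relevant recursive call. Linear-time median selection replaces sorting, and the time is $O(m+m/2+\cdots)=O(m)$. ∎

For one target this is optimal, since all weights of a path may have to be read.

## 3. Bound the number of additions and subtractions

### 3.1. Instances with a linear cost curve

Fix a network and an ordering $e_1,\dots,e_m$ of its edges, and put $c(e_j):=m+1-j$. Choose $u$ so that all $s$-$t$ paths have the same large length $U$. To do so, split the length equally at each series node and pass it to both children at each parallel node. Put
$$l:=0,\qquad w(e_j):=u(e_j)-d_j,\qquad 0<d_j<u(e_j).$$

We read the curve backwards. At *time* $j$, the edges $e_1,\dots,e_j$ have weight $w$ and the others have weight $u$. The distance is then $L_j:=D_{m-j}$.

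The *gain* of a path at time $j$ is the sum of $d_i$ over its edges $e_i$ with $i\le j$. The gain of a component is the largest gain of a path between its terminals. Gains add in series and combine by maximum in parallel, and $L_j$ is $U$ minus the gain of $G$.

**It suffices to treat (MCSPI$_{BH}$).** Add an $s$-$t$ edge with $l=w=0$, $u=U$ and cost $1/2$, and take it as $P_0$. In a tree, this is a new leaf at the root. The new instance has $I_{k+1}=[0,D_k]$, where $D_k$ refers to the old instance. Thus all our lower bounds pass to (RIOVSP$_{BH}$). Further $s$-$t$ edges, placed last in the ordering, pad an instance to any larger size.

**Definition 1.** Let $Q_j$ be the path that, in each parallel component it meets, enters the child containing the component's edge of largest index at most $j$. If there is no such edge, the choice is arbitrary. The *recency matrix* $M$ has $M_{ji}=1$ if $i\le j$ and $e_i\in Q_j$, and $M_{ji}=0$ otherwise.

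The arbitrary choices do not affect $M$, and $e_j\in Q_j$. Let $\mathcal D$ be the open set of admissible $d$ with $d_j>d_1+\dots+d_{j-1}$ for all $j$. It is nonempty for large $U$.

**Lemma 5.** *For $d\in\mathcal D$ we have $L_j=U-(Md)_j$ and $L_1>\dots>L_m>0$.*

*Proof.* Suppose $e_i$ is the latest edge of a parallel component at time $j$. Its child has gain at least $d_i$, while the other child has gain at most $d_1+\dots+d_{i-1}<d_i$. So $Q_j$ has maximum gain. This gain is at least $d_j$, which exceeds every gain at time $j-1$. Finally, all weights are positive. ∎

**Example 1.** Put the parallel pair $\{e_1,e_3\}$ in series with the parallel pair $\{e_2,e_4\}$. Let $u\equiv10$ and $d=(1,2,4,8)$. Then $Md=(d_1,\ d_1+d_2,\ d_2+d_3,\ d_3+d_4)$, and $(D_0,\dots,D_4)=(8,14,17,19,20)$.

Let $\Delta(M)$ be the largest absolute value of a minor of $M$, where the empty minor equals $1$. Appending a zero row or a signed unit row to a matrix does not change $\Delta$. Linearity of the determinant in one row gives Morgenstern's observation [8]:

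$$\text{appending the sum or difference of two rows at most doubles }\Delta.\tag{1}$$

The next lemma applies (1) to numerical outputs and also to a yes/no question. Its spanning step is in the spirit of Rabin [10].

**Lemma 6.**

1. *There is $d\in\mathcal D$ on which every run that outputs $L_1,\dots,L_m$ computes the forms $U-(Md)_j$ identically, and uses at least $\log_2\Delta(M)$ additions and subtractions.*
2. *Suppose a deterministic algorithm decides, for $d\in\mathcal D$ and targets $y_1>\dots>y_m>0$, whether $y_j\le L_j$ for all $j$. Then it uses at least $\log_2\Delta(M)$ additions, subtractions and comparisons in the worst case.*

An answer to the sorted targets task settles the question in part 2 with no further operations.

*Proof.* **(1)** Every number held is an affine form in $d$ with an integer linear part and a constant term from a fixed countable set. Choose $d\in\mathcal D$ at which these countably many forms take distinct values. A correct output is then the correct form. Starting from zero and signed unit vectors, the run produces all rows of $-M$ as linear parts. Now apply (1).

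**(2)** Let $T$ be the worst-case number of operations. The algorithm is a finite tree whose comparisons test signs of affine forms in $(d,y)$ with integer linear parts. Put $\eta:=U\mathbf 1-Md-y$, so that the question is whether $\eta\ge0$. Each tested form can be written as
$$\varphi(d)+a\cdot\eta,\qquad \varphi\text{ affine},\quad a\in\mathbb Z^m.$$
Fix $d\in\mathcal D$ at which no nonzero $\varphi$ in the tree vanishes. For all small $\varepsilon>0$, the inputs with $\eta=\varepsilon\mathbf 1$ follow one path, which answers yes.

Consider the tests on this path with $\varphi\equiv0$. We claim that their vectors $a$ span $\mathbb R^m$. Otherwise some $\xi$ is orthogonal to all of them, and we can scale it so that $\mathbf 1+\xi$ has a negative entry. For small $\varepsilon$, the input with $\eta=\varepsilon(\mathbf 1+\xi)$ follows the same path. Its targets are sorted and positive by Lemma 5, but its answer is no. This proves the claim.

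Take $m$ independent vectors $a$ as the rows of an integer matrix $\Gamma$. Counting each comparison as a subtraction, the rows of $-\Gamma\,[\,M\mid I\,]$ arise in at most $T$ steps of type (1). Every minor of $M$ is, up to sign, an $m\times m$ minor of $[\,M\mid I\,]$. Hence
$$2^T\ge|\det\Gamma|\,\Delta(M)\ge\Delta(M).\qquad∎$$

### 3.2. Series-parallel networks

We now construct a recency matrix with a large minor. It is convenient to begin with periodic orderings in which edges may repeat.

**Definition 2.** A *scheduled network* is a series-parallel network $F$ with a periodic surjection $\lambda:\mathbb Z\to E(F)$. We say that $\lambda(\tau)$ is *visited* at time $\tau$. For a finitely supported input $(a_\tau)_{\tau\in\mathbb Z}$, values at time $\tau$ are defined as follows.

* An edge has value $a_\sigma$, where $\sigma\le\tau$ is the time of its latest visit.
* A series component has the sum of the values of its children.
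* A parallel component has the value of its most recently visited child.

The *output* $o_\tau$ is the value of $F$.

Call the times $2j,2j+1$ *block* $j$, and write
$$\hat a(z):=\Big(\sum_j a_{2j}z^j,\ \sum_j a_{2j+1}z^j\Big)^{\mathsf T}.$$
We say that $F$ has *transfer matrix* $\Psi(z)$ if $\hat o=\Psi\hat a$ for every input. A single edge has $\Psi=I$.

To *interleave* copies $F^{(0)},\dots,F^{(b-1)}$ of $F$, let block $bj+r$ of the new schedule be block $j$ of $F^{(r)}$. We use three operations.

* $\mathrm{Par}_b$ joins $b$ interleaved copies in parallel.
* $\mathrm{Ser}$ joins two interleaved copies in series.
* $\mathrm{Shift}$ replaces $\lambda(\tau)$ by $\lambda(\tau-1)$.

Put
$$A(z):=\begin{pmatrix}1&z\\0&1+z\end{pmatrix},\qquad R(z):=\begin{pmatrix}0&z\\1&0\end{pmatrix}.$$

**Lemma 7.** *The three operations turn $\Psi(z)$ into $\Psi(z^b)$, $\ A(z)\Psi(z^2)$ and $R(z)\Psi(z)R(z)^{-1}$, respectively.*

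*Proof.* Let $a^{(r)}$ be the input seen by copy $r$, so that $\hat a(z)=\sum_r z^r\hat a^{(r)}(z^b)$. Let $g_\tau$ be the value at time $\tau$ of the copy visited at that time. Then
$$\hat g(z)=\sum_r z^r\Psi(z^b)\hat a^{(r)}(z^b)=\Psi(z^b)\hat a(z).$$
For $\mathrm{Par}_b$, the output is $g$. For $\mathrm{Ser}$, the idle copy keeps the value $g_{2j-1}$ throughout block $j$. Thus $o_{2j}=g_{2j}+g_{2j-1}$ and $o_{2j+1}=g_{2j+1}+g_{2j-1}$, which says $\hat o=A\hat g$. Finally, delaying a sequence by one time step multiplies its vector by $R(z)$. ∎

Let $b$ be a constant chosen below, and put $B:=2b^2$. Let $F_0$ be a single edge and
$$F_{h+1}:=\mathrm{Shift}\big(\mathrm{Par}_b(\mathrm{Ser}(\mathrm{Par}_b(F_h)))\big).$$
Then $F_h$ has $B^h$ edges, and $2B^h$ is a period of its schedule. By Lemma 7,
$$\Psi_{h+1}(z)=R(z)A(z^b)\Psi_h(z^B)R(z)^{-1}.$$
Define
$$V_0:=(0,1)^{\mathsf T},\qquad V_{h+1}(z):=R(z)A(z^b)V_h(z^B).\tag{2}$$

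An *impulse* is an input with one entry $1$ and all others $0$. Its vector $\iota(z)$ is a power of $z$ times a unit vector, and then $R(z)\iota(z^B)$ has the same form. By induction, $V_h$ is the output of $F_h$ for some impulse.

Let $\|\cdot\|$ denote the maximum norm and its operator norm. A *phase* is a uniformly random point of the unit circle. For a phase $\zeta$ and fixed $f,g\in\mathbb C$, Jensen's formula states that
$$\mathbb E\ln|f+\zeta g|=\ln\max\{|f|,|g|\}.\tag{3}$$
For a phase $z$, put
$$\mu_h:=\mathbb E\ln\|V_h(z)\|,\qquad \kappa:=\mathbb E\ln\max\{1,|1+z|\}>0.$$
The matrices in (2) are invertible at all but finitely many points. So $V_h$ is a nonzero polynomial vector and $\mu_h$ is finite.

The purpose of $\mathrm{Shift}$ is to make the factors in (2) noncommuting. The purpose of $\mathrm{Par}_b$ is to make their arguments almost independent. The next proof is guided by Furstenberg's theorem on the growth of random matrix products [11] and by the Boyd–Lawton limit for Mahler measures [12], but it uses neither.

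**Lemma 8.** *For a sufficiently large constant $b$, we have $\mu_{h+3}\ge\mu_h+\kappa/2$ for all $h\ge 0$.*

*Proof.* Consider the product
$$W:=R(\zeta_3)A(z_3)\,R(\zeta_2)A(z_2)\,R(\zeta_1)A(z_1).$$

**(i) Independent arguments.** Suppose that the six arguments are independent phases. We show that
$$\mathbb E\ln\|Wv\|\ge\kappa\quad\text{for every }v\in\mathbb C^2\text{ with }\|v\|=1.\tag{4}$$
Write $v=(\alpha_0,\beta_0)^{\mathsf T}$. After $i$ of the three double factors, the coordinates are
$$\alpha_i=\zeta_i(1+z_i)\beta_{i-1},\qquad \beta_i=\alpha_{i-1}+z_i\beta_{i-1}.$$
Therefore
$$\beta_3=\big(\zeta_2(1+z_2)+z_2z_3\big)(\alpha_0+z_1\beta_0)+\zeta_1z_3(1+z_1)\beta_0.$$
Apply (3) to $\zeta_1$, and then to $\zeta_2$ and $z_1$. This gives
$$\mathbb E\ln|\beta_3|\ge\mathbb E\ln|\zeta_2(1+z_2)+z_2z_3|+\mathbb E\ln|\alpha_0+z_1\beta_0|=\kappa+0,$$
and (4) follows.

**(ii) The actual arguments.** Put $(q_1,\dots,q_7):=(1,b,B,bB,B^2,bB^2,B^3)$. By (2),
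$$V_{h+3}(z)=W\,V_h(z^{q_7})\quad\text{with}\quad(\zeta_3,z_3,\zeta_2,z_2,\zeta_1,z_1)=(z^{q_1},\dots,z^{q_6}).$$
Let $2\pi\theta_i\in[0,2\pi)$ be the angle of $z^{q_i}$, and put $r_i:=q_{i+1}/q_i\in\{b,2b\}$. The mixed-radix expansion of $\theta_1$ gives
$$\theta_i=(j_i+\theta_{i+1})/r_i\qquad(1\le i\le 6).$$
Here $j_i$ is uniform on $\{0,\dots,r_i-1\}$, and $j_1,\dots,j_6,\theta_7$ are independent.

Take new independent uniform $\xi_i\in[0,1)$ and put $\theta_i':=(j_i+\xi_i)/r_i$. The $\theta_i'$ are uniform, mutually independent and independent of $\theta_7$, and $|\theta'_i-\theta_i|\le1/b$. Let $W'$ be the product formed with these angles. Since $W$ is a fixed polynomial matrix in its six arguments, $\|W-W'\|\le K/b$ for an absolute constant $K$.

Put $v:=V_h(z^{q_7})/\|V_h(z^{q_7})\|$. It depends only on $\theta_7$, so (4) gives $\mathbb E\ln\|W'v\|\ge\kappa$. Also $\mu_{h+3}-\mu_h=\mathbb E\ln\|Wv\|$, because $z^{q_7}$ is a phase.

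**(iii) The error.** On the unit circle, $R$ is an isometry and $\|A(z)^{-1}\|\le3/|1+z|$. Hence $\|Wv\|\ge p/27$, where $p:=\prod_{i=1}^3|1+z_i|$. Using $\ln(1+x)\le6x^{1/6}$, we obtain
$$\ln\|W'v\|-\ln\|Wv\|\le\ln\Big(1+\frac{27K}{bp}\Big)\le6\Big(\frac{27K}{b}\Big)^{1/6}p^{-1/6}.$$
Each $z_i$ is a phase, so Hölder's inequality gives $\mathbb E\,p^{-1/6}\le\mathbb E|1+z|^{-1/2}<\infty$. The expected error is thus $O(b^{-1/6})$, uniformly in $h$. Choose $b$ so that it is at most $\kappa/2$. ∎

**Theorem 9.** *For all large $m$, there is a series-parallel network with $m$ ordered edges whose recency matrix satisfies $\log\Delta(M)=\Omega(m\log m)$.*

*Proof.* Let $h$ be a multiple of $3$ and put $N:=B^h$. Since $\mu_0=0$, Lemma 8 gives $\mu_h\ge\kappa h/6$.

Replace each edge $f$ of $F_h$ by a bundle of parallel edges $e_\tau$, one for each $\tau\in\{1,\dots,4N\}$ with $\lambda(\tau)=f$. No bundle is empty. This gives a network with $4N$ ordered edges.

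For an input supported on $[1,4N]$, we have $o_\tau=(Ma)_\tau$ for $1\le\tau\le4N$. Indeed, a component not visited during $[1,\tau]$ contributes zero to both sides, and on all other components Definitions 1 and 2 follow the same rule.

Multiplication by $z$ delays an impulse by two time steps. Hence the $N$ impulses at the times of one parity in $[1,2N]$ have outputs $z^{j_0+j}V_h(z)$, for $0\le j<N$ and some integer $j_0$. Every edge is visited again within $2N$ steps, so these outputs are supported on $[1,4N]$. Their full coefficient sequences are therefore columns of $M$. Let $M'$ be the $4N\times N$ matrix of these columns.

By Parseval's identity, the Euclidean distance of column $j$ from the span of the earlier columns equals
$$\big(\mathbb E\,|g(z)|^2\,\|V_h(z)\|_2^2\big)^{1/2}$$
for some monic polynomial $g$ of degree $j$. Applying (3) to the linear factors of $g$ gives $\mathbb E\ln|g|\ge0$. By concavity of the logarithm, the distance is at least $e^{\mu_h}$. Gram–Schmidt orthogonalization and the Cauchy–Binet formula now give
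$$e^{2N\mu_h}\le\det(M'^{\mathsf T}M')\le\binom{4N}{N}\Delta(M)^2.$$
Thus $\ln\Delta(M)\ge N(\kappa h/6-2\ln2)=\Omega(N\log N)$. Consecutive admissible values of $N$ differ by the constant factor $B^3$, so padding covers all large $m$. ∎

Theorem 4, Lemma 6 and Theorem 9 prove part 1 of Theorem 1.

### 3.3. Trees

Given a finite set of points and a finite set of queries in the plane, their *dominance matrix* has a row for each query $q$ and a column for each point $p$. The entry is $1$ if $p\le q$ in both coordinates, and $0$ otherwise.

**Lemma 10.** *Every dominance matrix is a submatrix of the recency matrix of a caterpillar with one edge per point and one edge per query.*

*Proof.* Form a path from the root with an edge $f_p$ for each point, in order of the first coordinate. For each query $q$, attach a pendant edge $g_q$ just below the last $f_p$ with $p_1\le q_1$, or at the root if there is none. Order all edges in time by the second coordinate, with points before queries in ties.

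At the time of $g_q$, the path of Definition 1 ends in $g_q$. The edge $f_p$ lies on this path exactly when $p_1\le q_1$, and it precedes $g_q$ in time exactly when $p_2\le q_2$. ∎

**Theorem 11.** *On caterpillars with $n$ edges, the cost curve needs $\Omega(n\log n)$ additions if subtraction is forbidden. There are also such caterpillars with $\log\Delta(M)=\Omega(n\log\log n)$.*

*Proof.* **(i) Without subtraction.** We use a bit-reversal count in the style of Wilber [13]. Let $N=2^h$, and let $\rho$ reverse $h$-bit strings. Take $(i,\rho(i))$, for $0\le i<N$, both as points and as queries.

Consider a run on the input of Lemma 6(1). Its additions form a circuit with two incoming wires per gate. The *support* of a node is the set of $j$ for which $w(f_j)$ has a positive coefficient there. Supports grow along wires. The output at the time of $g_i$ has support $\{j:j\le i,\ \rho(j)\le\rho(i)\}$. For a node with nonempty support $S$, put $X:=\max S$ and $Y:=\max\rho(S)$.

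Suppose $i$ arises from $j$ by changing bit $\beta$ from $0$ to $1$. The circuit has a path from $w(f_j)$ to the output for $g_i$. Along it, $X$ grows from $j$ to $i$, and $Y$ grows from $\rho(j)$ to $\rho(i)$. Every $X$ on the path shares with $j$ the bits above $\beta$. The leading bits of every $Y$ on the path are the bits of $j$ below $\beta$, reversed.

Choose a wire of the path on which bit $\beta$ of $X$ changes. This wire determines $\beta$, as the highest bit in which its two values of $X$ differ. Its values of $X$ and $Y$ then determine $j$ and $i$. So the $hN/2$ pairs give distinct wires, and there are at least $hN/4$ additions.

**(ii) The determinant.** Let $b\ge2$ and $N:=b^b$. Place $p\in\{0,\dots,b-1\}^b$ at
$$\Big(\sum_{i=1}^b p_ib^{b-i},\ \sum_{i=1}^b p_ib^{i-1}\Big).$$
A *line* is obtained by fixing all digits except one. There are $N$ lines. Fixing the digits before the free one restricts the first coordinate to an interval, and fixing those after it restricts the second coordinate to an interval. So each line is cut out by a rectangle, and its incidence vector is a signed sum of four dominance rows.

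Let $\Lambda$ be the line-point incidence matrix. Lemma 10 and (1) give a caterpillar with at most $5N$ edges and $\Delta(\Lambda)\le2^{3N}\Delta(M)$.

Let $J$ be the $b\times b$ all-ones matrix. Then
$$\Lambda^{\mathsf T}\Lambda=\sum_{i=1}^b I^{\otimes(i-1)}\otimes J\otimes I^{\otimes(b-i)}.$$
Its eigenvalues are nonnegative integer multiples of $b$, and $0$ has multiplicity $(b-1)^b\le N/2$. The product of the nonzero eigenvalues is therefore at least $b^{N/2}$. This product is the sum of the squares of the minors of $\Lambda$ of order $\operatorname{rank}\Lambda$, and there are at most $4^N$ of them. Hence $\log_2\Delta(\Lambda)\ge\frac N4\log_2b-N$.

Given $n$, take the largest $b$ with $5N\le n$, so that $b=\Theta(\log n/\log\log n)$. Use $r:=\lfloor n/(5N)\rfloor$ copies of the points and lines, translated to disjoint ranges of the first coordinate. Their incidence matrix is block diagonal, and the same argument gives
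$$\log_2\Delta(M)\ge rN\big(\tfrac14\log_2b-4\big)=\Omega(n\log\log n).\qquad∎$$

With Theorem 4 and Lemma 6, this proves part 2 of Theorem 1.

## 4. Bound the number of comparisons

The determinant method does not apply when multiplication is allowed. We now make $+,-,\times,\div$ free and count only comparisons. The order of the costs is still known in advance.

**Theorem 12.** *In this model, a deterministic algorithm for the cost curve on series-parallel networks needs $\Omega(m\log\log m)$ comparisons.*

*Proof.* Let $m=4^h$. Take a complete binary decomposition tree whose components at depth $k$ are the sets of edges $e_\tau$, $1\le\tau\le m$, with $\tau$ in one residue class modulo $2^k$. Compositions are in series at even depths and in parallel at odd depths. We use the gains of Section 3.1.

The parallel ancestors of $e_\tau$ are
$$K_i(\tau):=\{e_\sigma:\sigma\equiv\tau \pmod{2\cdot4^i}\},\qquad0\le i<h.$$
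Consecutive edges of $K_i(\tau)$ lie in different children. Let $S$ be the set of multiples of $3$ in $(m/2,3m/4]$. For $\tau\in S$ and $0\le i<h$, both $\tau-2\cdot4^i$ and $\tau+4^i$ lie in $[1,m]\setminus S$.

**(i) Many instances.** Given any map $\pi:S\to\{0,\dots,h\}$, we choose $d_1,d_2,\dots$ in order. For $\tau\notin S$, take $d_\tau>d_1+\dots+d_{\tau-1}$.

Let $\tau\in S$. Just before time $\tau$, the latest edge of $K_i(\tau)$ has index $\tau-2\cdot4^i\notin S$. Its child, which is the one avoiding $e_\tau$, therefore has the larger gain, by some margin $s_i>0$.

At that moment, the best path of $K_i(\tau)$ through $e_\tau$ falls short of the gain of $K_i(\tau)$ by
$$\gamma_i:=s_i+\dots+s_{h-1}.$$
Indeed, the shortfall is zero at $e_\tau$, is unchanged at series nodes, and grows by the margin at each parallel node. Since $\gamma_0>\dots>\gamma_{h-1}>0$, we can choose $d_\tau>0$ with $d_\tau>\gamma_i$ for $i\ge\pi(\tau)$ and $d_\tau<\gamma_i$ for $i<\pi(\tau)$. At time $\tau$, every best path of $K_i(\tau)$ then uses $e_\tau$ if $i\ge\pi(\tau)$, and none does otherwise.

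There are finitely many maps $\pi$, so one large $U$ serves for all of them.

**(ii) The curve reveals $\pi$.** Let $\tau\in S$ and $\tau':=\tau+4^i$. Since $\tau'\notin S$, every shortest path at time $\tau'$ uses $e_{\tau'}$. This edge lies in the series sibling of $K_i(\tau)$, so the path also traverses $K_i(\tau)$. That component has not changed since time $\tau$. Hence, near the chosen $d$, the coefficient of $d_\tau$ in $L_{\tau'}$ is $-1$ if $i\ge\pi(\tau)$ and $0$ otherwise.

**(iii) Counting.** Perturb each chosen $d$ so that its entries are algebraically independent over the countable field generated by the constants and fixed data. On these inputs, each comparison either ties identically or has one of two strict outcomes. The outputs at the end of a run are rational functions of $d$, and they must coincide identically with the affine forms of the $L_j$.

By (ii), different maps $\pi$ lead to different runs. Some run therefore makes at least $|S|\log_2(h+1)=\Omega(m\log\log m)$ comparisons. ∎

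The matching algorithm uses the heavy-light count of Sleator and Tarjan [14].

**Theorem 13.** *With sorted costs and free additions, the cost curve of either problem on a series-parallel network can be computed with $O(m\log\log m)$ comparisons.*

*Proof.* Start from $u$, and lower the edges to $w$ one at a time in order of nonincreasing cost. At each parallel node, keep a pointer to a child of minimum distance. The initial pointers take $O(m)$ comparisons. Given the pointers, the distances of all components follow by additions alone.

Suppose $e$ is lowered. For an ancestor $F$ of $e$, let $\delta(F)$ be its old distance, and let $\ell(F)$ be the new length of its shortest path through $e$. The latter is $w(e)$ plus the distances of the siblings at the series nodes on the way from $e$ up to $F$, so it needs no comparison. The new distance of $F$ is $\min\{\delta(F),\ell(F)\}$.

Going upwards, $\ell-\delta$ is unchanged at series nodes and does not decrease at parallel nodes. So the ancestors with $\ell<\delta$ form an initial segment. Their pointers must be directed towards $e$, and all other pointers remain valid.

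List from the bottom the parallel ancestors that currently point away from $e$. Exactly the first $p$ of them must flip, for some $p\ge0$. Doubling followed by binary search finds $p$ with $O(\log(p+2))$ comparisons.

At each parallel node, call one child with at most half of the edges *light*. An edge lies in at most $\log_2m$ light children, so at most $m\log_2m$ flips are directed towards light children in total. Flips at a node alternate in direction, and hence $\sum p\le2m\log_2m+m$. By concavity,
$$\sum\log(p+2)=O(m\log\log m).$$

This gives all $D_k$. For the restricted problem, Theorem 4 finds the first nonempty $I_k$ with $O(m)$ comparisons, and the values $l^k(P_0)$ need none. Lemma 2 completes the curve. ∎

Theorems 12 and 13 prove part 3 of Theorem 1.

## 5. Conclusion and further research

The running time that [2] spends on one target in a tree suffices for all targets in a series-parallel network. For that task it is optimal among algorithms based on additions, subtractions and comparisons, and it remains optimal when sorting is free. The obstacle is the arithmetic, since $\Theta(m\log\log m)$ comparisons suffice. On trees, the same running time is optimal without subtraction.

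Two gaps remain. On trees with subtraction, the bounds are $\Omega(n\log\log n)$ and $O(n\log n)$. By Lemmas 6 and 10, a better upper bound would give circuits of size $o(n\log n)$ for all planar dominance sums. On series-parallel networks with multiplication and division, the total number of operations lies between $\Omega(m\log\log m)$ and $O(m\log m)$.
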